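# Perfect Opacity via Delayed Observations in Two-Mode Stochastic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when delaying sensor reports can hide a secret forever from an eavesdropper who collects statistics. The system runs as one of two irreducible finite stochastic automata, and the secret is which one. A defender who knows the mode and the run so far may postpone the reports of each sensor, separately and at random. The eavesdropper knows the policy and sees all release times. We prove a dichotomy governed by the Perron roots of the two event-counting matrices. If these functions differ, every policy whose delays have uniformly bounded moments of all orders reveals the mode almost surely. If they coincide, an explicit policy with exponential delay tails gives the two infinite observation processes exactly the same law. For rational probabilities the criterion is decidable, in polynomial time when the number of sensors is fixed. We then impose a hard deadline. With one sensor and no unobservable cycle, the same criterion characterizes the existence of a sufficient deadline. With two sensors, the existence of a sufficient deadline is undecidable.

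## I. Introduction

Opacity expresses that a partially observed discrete event system (DES) keeps a secret: each secret behavior must look like some non-secret behavior [2], [3]. Delay is an attractive way to enforce it, since the plant is left unrestricted and no report is forged. Delay has been used for runtime enforcement [4] and combined with reordering and deletion [5]. Recently, Wang, Baldi, Yu and Yin [1] introduced $K$-delayed opacity and solved the associated verification and sensor activation problems. They left the eavesdropper's viewpoint as future work.

These guarantees are logical: they require only that a non-secret explanation exist. A patient eavesdropper can discard explanations whose likelihood tends to zero. Such attacks are well understood when the observations are not modified [6], [7]. To our knowledge, it has not been determined when delay can defeat them. We study two problems.

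- **Analysis:** when can a randomized delay policy, possibly with infinite memory, protect the secret over an infinite horizon?
- **Synthesis:** how can such a policy be built, and can it meet a deadline of $K$ steps, as in [1]?

The secret is the mode of a system with two irreducible modes and fixed initial states. The defender sees the mode and the run, and may change the order of reports from different sensors. Each mode $h$ determines a function $\rho_h$, the Perron root of its counting matrix. The contributions are as follows.

1. If $\rho_0\not\equiv\rho_1$, every policy whose delays have uniformly bounded moments of all orders reveals the mode almost surely (Theorem 1).
2. If $\rho_0\equiv\rho_1$, a policy with exponential delay tails reveals nothing at all (Theorem 2). Both statements allow any number of sensors and unobservable cycles. The criterion is a greatest-common-divisor test (Proposition 1).
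3. With one sensor and no unobservable cycle, $\rho_0\equiv\rho_1$ also yields a hard deadline and finite memory (Theorem 3).
4. With two sensors and no unobservable cycle, the existence of a sufficient hard deadline is undecidable (Theorem 4).

The closest ideas come from outside DESs. The function $\rho_h$ is a version of the beta function used to classify Markov chains [8], [9]. Parry and Tuncel [8] related finite equivalence of chains to nonnegative intertwining matrices. Marcus and Tuncel [10] introduced the polytope of cycle means in that setting and showed that the beta function is not a complete invariant for finite equivalence. Theorems 1 and 2 show that its analogue is complete for delay. Bártfai [11] showed that small perturbations of i.i.d. sums cannot hide the law of the summands, which anticipates the bounded-delay case of Theorem 1.

Our synthesis algorithm adapts the greedy construction of maximal couplings [12] to two different chains. The new point is an algebraic invariant that forces exponential termination. Theorem 3 uses intertwining as in [13]. A related invariance appears in [14], where a battery minimizes the information leaked about one source. Finally, undecidability is known for resynchronizing transducers [15] and for buffered opacity control of timed automata [16], both of which are non-probabilistic problems.

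Section II fixes the model. Sections III and IV treat analysis and synthesis. Section V treats hard deadlines, and Section VI concludes.

## II. Preliminaries

Let $E=E_o\cup E_{uo}$ be a finite event set with $E_o=\{e_1,\dots,e_d\}$. Event $e_i$ is reported by sensor $i$. For $h\in\{0,1\}$, *mode* $h$ is a finite stochastic automaton
$$G_h=(X_h,E,p_h,x_h).$$
It starts in $x_h$ and makes one transition per step. From $x$ it generates $e$ and moves to $x'$ with probability $p_h(x,e,x')$. Runs and cycles use only transitions of positive probability. **Both modes are assumed irreducible**, that is, strongly connected.

The system is the disjoint union of the modes, with secret states $X_S=X_1$. Let $\xi_t$ be the state after $t$ steps, and let $S_t\in\mathbb N^d$ count the observable events so far.

A *release policy* produces a nondecreasing sequence $R_t\in\mathbb N^d$ with $R_t\le S_t$, which counts the reports released by each sensor. It is causal: $R_t$ is a function of $h$, the run up to step $t$, and an independent random seed. Each sensor releases its oldest reports first. The eavesdropper sees $(R_t)_{t\ge0}$, so reports released in the same step carry no order.

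Let $D_t$ be the delay of the event generated at step $t$, with $D_t=0$ for an unobservable event. A policy

- has *deadline* $K$ if $D_t\le K$ almost surely for all $t$;
- has *exponential tails* if $\Pr(D_t>j)\le Ce^{-cj}$ for some $C,c>0$ and all $t,j$;
- is *admissible* if $\sup_t\mathbb E D_t^p<\infty$ for every $p\ge1$.

Each condition is required in both modes, and each implies the next. The *backlog* is $|S_t-R_t|$, where $|\cdot|$ is the $\ell^1$ norm.

For $z=(z_1,\dots,z_d)$, the *counting matrix* $A_h(z)$ has $(x,x')$ entry
$$\sum_{e\in E_{uo}}p_h(x,e,x')+\sum_{i=1}^d p_h(x,e_i,x')z_i .$$
For $z\in(0,\infty)^d$, let $\rho_h(z)$ be its spectral radius. By Perron–Frobenius theory [17], $\rho_h$ is a simple eigenvalue, hence analytic in $z$, and $\rho_h(\mathbf 1)=1$. Moreover, the adjugate of $\rho_hI-A_h$ is strictly positive. A column and a row of it give positive vectors with
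$$A_hu_h=\rho_hu_h,\qquad v_hA_h=\rho_hv_h ,$$
whose entries are polynomials in $z$ and $\rho_h$. We scale $u_h$ by a constant so that all its entries equal $1$ at $z=\mathbf 1$.

Let $\mathbb R_+[z]$ denote the polynomials with nonnegative coefficients. We write $[z^k]a$ for a coefficient, and $\preceq$ and $\min$ for coefficientwise order and minimum. The *mass* $\|a\|$ of a polynomial or vector over $\mathbb R_+[z]$ is the sum of all its coefficients. The unit row vector at state $x$ is $\delta_x$.

Let $H$ be an event known to the defender at step $t$. Its *generating vector* $a$ is defined by $[z^k]a(x)=\Pr(H,S_t=k,\xi_t=x)$. Two rules follow directly.

- *Evolution.* One step later, the generating vector of $H$ is $aA_h$.
- *Splitting.* Suppose $a=\sum_i a_i$ over $\mathbb R_+[z]$. On $H$, with count $k$ and state $x$, the defender can draw signal $i$ with probability $[z^k]a_i(x)/[z^k]a(x)$. The event "$H$ and signal $i$" then has generating vector $a_i$.

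**Example 1.** Let $E_o=\{e_1\}$ and $E_{uo}=\{e_0\}$. Consider
$$A_0=\frac{1+z}{2},\qquad A_1=\begin{pmatrix}(1+z)/4&(1+2z)/8&z/8\\1&0&0\\z&0&0\end{pmatrix},$$
where mode 1 starts in its first state. Both modes generate every string. The system is therefore opaque, and $K$-delayed opaque in the sense of [1] for every $K$. However, two consecutive steps carry $e_1e_1$ with long-run frequency $1/4$ in mode 0 and $23/96$ in mode 1. No constant delay hides this difference. □

## III. Perfect Opacity with Delayed Observations

### A. Perfect Opacity and Transparency

**Definition 1.** Given a release policy, let $\mathsf P_h$ be the law of $(R_t)_{t\ge0}$ in mode $h$. The system is *perfectly opaque* if $\mathsf P_0=\mathsf P_1$. It is *transparent* if $\mathsf P_0$ and $\mathsf P_1$ are mutually singular.

Under perfect opacity, the eavesdropper's posterior on the mode always equals its prior. Under transparency, the posterior converges to the true mode almost surely.

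### B. The Eavesdropper's Side

**Theorem 1.** If $\rho_0\not\equiv\rho_1$, the system is transparent under every admissible policy.

*Proof.* Choose a point $e^{\eta}$, with $\eta\in\mathbb R^d$, at which the two functions differ. Substitute $z=e^{\theta\eta}$, componentwise. By analyticity,
$$\rho_1-\rho_0=\gamma\theta^r+O(\theta^{r+1})$$
for some $r\ge1$ and $\gamma\ne0$. We compute with Taylor series modulo $\theta^{r+1}$ and take expectations coefficientwise. A superscript $(j)$ denotes the coefficient of $\theta^j$.

Draw $h$ uniformly. Let $\mathcal F_t$ be generated by $R_0,\dots,R_t$, and put $\pi_t=\Pr(h=1\mid\mathcal F_t)$. Define
$$\Phi_{i,t}=\mathbb E\big[1_{\{h=i\}}e^{\theta\eta\cdot(S_t-R_t)}u_i(\xi_t)\mid\mathcal F_t\big],\qquad \Phi_t=\Phi_{0,t}+\Phi_{1,t}.$$
The series $\Phi_t$ has constant term $1$, so we may set
$$\sigma_t=\frac{\Phi_{1,t}}{\Phi_t},\qquad Z_t=e^{\theta\eta\cdot(R_{t+1}-R_t)}\frac{\Phi_{t+1}}{\Phi_t},\qquad \Delta_t=\sigma_{t+1}-\sigma_t .$$
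Note that $\sigma_t^{(0)}=\pi_t$ and $Z_t^{(0)}=1$.

We first bound moments. The backlog is at most $\sum_{s\le t}1_{\{D_s>t-s\}}$. Admissibility gives $\Pr(D_s>j)\le C_p(1+j)^{-2p}$. By Minkowski's inequality, the backlog is bounded in every $L^p$, uniformly in $t$. So is $|R_{t+1}-R_t|\le|S_t-R_t|+1$. The coefficients of $1/\Phi_t$ are polynomials in those of $\Phi_t$. Hence all coefficients of $\sigma_t$ and $Z_t$ are uniformly bounded in every $L^p$.

Next, causality and $A_iu_i=\rho_iu_i$ give
$$\mathbb E\big[e^{\theta\eta\cdot(R_{t+1}-R_t)}\Phi_{i,t+1}\mid\mathcal F_t\big]=\rho_i\Phi_{i,t}.$$
Therefore $\mathbb E[Z_t\sigma_{t+1}\mid\mathcal F_t]=\rho_1\sigma_t$ and $\mathbb E[Z_t\mid\mathcal F_t]=\rho_0(1-\sigma_t)+\rho_1\sigma_t$. It follows that
$$\mathbb E[Z_t\Delta_t\mid\mathcal F_t]=(\rho_1-\rho_0)\sigma_t(1-\sigma_t)=\gamma\theta^r\pi_t(1-\pi_t).$$
The coefficient of $\theta^j$, for $0\le j\le r$, reads
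$$\mathbb E[\Delta_t^{(j)}\mid\mathcal F_t]=1_{\{j=r\}}\gamma\pi_t(1-\pi_t)-\sum_{i<j}\mathbb E[Z_t^{(j-i)}\Delta_t^{(i)}\mid\mathcal F_t].\tag{1}$$

Put $V_j(n)=n^{-1}\sum_{t<n}\mathbb E(\Delta_t^{(j)})^2$. For $j<r$, use the identity
$$(\Delta_t^{(j)})^2=(\sigma_{t+1}^{(j)})^2-(\sigma_t^{(j)})^2-2\sigma_t^{(j)}\Delta_t^{(j)} .$$
Take expectations, substitute (1) in the last term, and sum over $t$. The moment bounds and Cauchy–Schwarz give
$$V_j(n)\le C/n+C\sum_{i<j}\sqrt{V_i(n)} .$$
By induction, $V_j(n)\to0$ for every $j<r$. Averaging (1) with $j=r$ now yields
$$\frac{|\gamma|}{n}\sum_{t<n}\mathbb E[\pi_t(1-\pi_t)]\le C/n+C\sum_{i<r}\sqrt{V_i(n)}\longrightarrow0 .$$
The bounded martingale $\pi_t$ converges to $\Pr(h=1\mid\mathcal F_\infty)$, and this limit must lie in $\{0,1\}$ almost surely. Thus the observation determines $h$ almost surely. ∎

### C. Verification of the Criterion

Let $\chi_h(z,\lambda)=\det(\lambda I-A_h(z))$. Analytic functions on $(0,\infty)^d$ form an integral domain. Hence some irreducible factor of $\chi_h$, monic in $\lambda$, vanishes identically at $\lambda=\rho_h(z)$. By Gauss's lemma, this factor is the minimal polynomial of $\rho_h$ over the field of rational functions. The argument holds over $\mathbb R$, and over $\mathbb Q$ when the probabilities are rational.

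**Proposition 1.** Suppose the probabilities are rational, and let $g=\gcd(\chi_0,\chi_1)$ in $\mathbb Q[z,\lambda]$. Then $\rho_0\equiv\rho_1$ if and only if $g(\mathbf 1,1)=0$. This is decidable, in polynomial time for fixed $d$.

*Proof.* (Necessity): The common minimal polynomial divides $g$ and vanishes at $(\mathbf 1,1)$.

(Sufficiency): The number $1$ is a simple root of $\chi_h(\mathbf 1,\cdot)$. So it is a simple root of $g(\mathbf 1,\cdot)$, and $\chi_h/g$ is nonzero at $(\mathbf 1,1)$. Both Perron roots therefore solve $g(z,\lambda)=0$ near that point. They agree there by the implicit function theorem, and everywhere by analyticity.

Determinants and greatest common divisors of dense polynomials in a fixed number of variables are computable in polynomial time. ∎

**Example 2.** In Example 1, $\chi_1=\lambda(\lambda-\rho_0)(\lambda+\rho_0/2)$, so the criterion holds. Now replace the first row of $A_1$ by $((1+z)/4,\,1/4,\,z/4)$. The language and the event rate do not change, but $\chi_1(z,\rho_0)=-\rho_0(1-z)^2/8$. No admissible policy protects the modified system. □

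## IV. Synthesis of the Release Policy

**Problem 1.** Given two modes with $\rho_0\equiv\rho_1=:\rho$, find a policy with exponential tails under which the system is perfectly opaque.

The proposed policy holds all reports and occasionally *flushes*, that is, releases everything. It flushes only in the initial state, and only with probability mass that the other mode can match exactly.

> **Algorithm 1: Matched flushing**
>
> *Tables.* Set $a_{h,0}=\delta_{x_h}$ for $h=0,1$. For $t\ge1$, compute as needed:
> 1. $b_{h,t}=a_{h,t-1}A_h$;
> 2. $c_t=\min\{b_{0,t}(x_0),\,b_{1,t}(x_1)\}$;
> 3. $a_{h,t}=b_{h,t}-c_t\delta_{x_h}$.
>
> *Online rule in mode $h$.* Let $t$ and $k$ be the number of steps and the event counts since the last flush, or since the start. If the state is $x_h$, flush with probability $[z^k]c_t/[z^k]b_{h,t}(x_h)$. Otherwise, wait.

The difficulty is to show that the unmatched mass decays exponentially. We first show that runs of the two modes can always be made to meet.

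**Lemma 1.** Suppose $\rho_0\equiv\rho_1$. A run of $G_0$ from $x_0$ and a run of $G_1$ from $x_1$ can be properly extended to closed runs with equal lengths and equal event counts.

*Proof.* The mean of a cycle is its count vector divided by its length. Let $\Pi_h$ be the convex hull of the means of the simple cycles of $G_h$. For $\eta\in\mathbb R^d$, put $\mu=\max_{m\in\Pi_h}\eta\cdot m$.

Every run of length $n$ has $\eta\cdot S_n\le n\mu+O(1)$, so $\rho_h(e^{s\eta})\le e^{s\mu}$ for $s>0$. An optimal cycle gives $\rho_h(e^{s\eta})\ge ce^{s\mu}$ with $c>0$ independent of $s$. Thus $\mu=\lim_{s\to\infty}s^{-1}\log\rho_h(e^{s\eta})$, and $\Pi_0=\Pi_1$. Consequently, the vectors (length, counts) of the cycles generate the same rational cone in both modes.

Extend the given runs to nonempty closed runs that visit all states of their modes. Let $y_0,y_1$ be their vectors. For some integer $q\ge2$, the vector $qy_1$ is a sum of cycle vectors of $G_0$, and $qy_0$ is a sum of cycle vectors of $G_1$. Traverse each closed run $q$ times, inserting these cycles during the last traversal. Both resulting runs have vector $q(y_0+y_1)$. ∎

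By the minimal polynomial of Section III-C, there is an integer $m$ such that every polynomial in $z$ and $\rho$ has a unique expression
$$f=\sum_{j<m}f_j(z)\rho^j,\qquad f_j\in\mathbb R[z].\tag{2}$$
Multiply $u_0$ by the entry $u_1(x_1)$ and, simultaneously, $u_1$ by $u_0(x_0)$. This preserves the properties stated in Section II and ensures
$$u_0(x_0)=u_1(x_1).\tag{3}$$
Call a pair $(a_0,a_1)$ of row vectors over $\mathbb R_+[z]$ *balanced* if $a_0u_0\equiv a_1u_1$. Evaluation at $z=\mathbf 1$ shows that a balanced pair has $\|a_0\|=\|a_1\|$. The next lemma says that its two sides stay close, however widely they are spread.

**Lemma 2.** There are $\kappa>0$ and a finite set $\mathcal T\subset X_0\times X_1\times\mathbb Z^d$ with the following property. For every balanced pair, some $(x,y,j)\in\mathcal T$ and $g\in\mathbb R_+[z]$ satisfy
$$g\preceq a_0(x),\qquad z^jg\preceq a_1(y),\qquad \|g\|\ge\kappa\|a_0\| .$$

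*Proof.* Using (2), define the $\mathbb R[z]$-linear map $Tf=\sum_jf_j$. Since $\rho(\mathbf 1)=1$, it preserves values at $z=\mathbf 1$. Apply it to the balance equation:
$$\sum_{x\in X_0}a_0(x)\,Tu_0(x)=\sum_{y\in X_1}a_1(y)\,Tu_1(y).\tag{4}$$
Each $Tu_h(x)$ is a fixed polynomial whose coefficients, possibly signed, sum to $1$.

For a 1-Lipschitz function $\psi:\mathbb Z^d\to\mathbb R$, write $\langle\psi,a\rangle=\sum_k\psi(k)[z^k]a$. If $a\in\mathbb R_+[z]$ and the coefficients of a polynomial $w$ sum to $1$, then
$$|\langle\psi,aw\rangle-\langle\psi,a\rangle|\le\|a\|\sum_k|k|\,\big|[z^k]w\big| .$$
Put $\bar a_h=\sum_xa_h(x)$. By (4), $|\langle\psi,\bar a_0-\bar a_1\rangle|\le C\|a_0\|$, where $C>0$ depends only on the modes.

View $\bar a_0,\bar a_1$ as measures on $\mathbb Z^d$. By Kantorovich–Rubinstein duality, they have a coupling of total transport cost at most $C\|a_0\|$. At least half of the mass therefore moves by at most $2C$. Refine the coupling to record the states on both sides, and let $\mathcal T$ consist of all $(x,y,j)$ with $|j|\le2C$. One triple carries at least the fraction $\kappa=1/(2|\mathcal T|)$ of the mass. Let $g$ be the first marginal of that part. ∎

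**Theorem 2.** Algorithm 1 solves Problem 1.

*Proof.* We first show that every pair $(a_{0,t},a_{1,t})$ is balanced. For $t=0$ this is (3). Line 1 multiplies both sides of the balance equation by $\rho$. By (3), line 3 subtracts the same quantity from both sides. Let $m_t$ be the common mass, which is nonincreasing.

We next show that $m_t$ decays exponentially. Call $(x,y,j)\in\mathcal T$ *realized* if two runs of equal length, from $x_0$ and $x_1$, end in $x$ and $y$ and the second count vector exceeds the first by $j$. For each realized triple, fix extensions given by Lemma 1. These are paths $x\to x_0$ and $y\to x_1$ of a common length $\ell\ge1$, with counts $k$ and $k-j$ for some $k$. As $\mathcal T$ is finite, all these paths have length at most some $\ell_*$ and probability at least some $p>0$.

Suppose $m_t>0$, and apply Lemma 2. The resulting triple is realized, because $a_{h,t}\preceq\delta_{x_h}A_h^t$. Following its two paths gives
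$$p\,z^kg\preceq(a_{h,t}A_h^\ell)(x_h),\qquad h=0,1.\tag{5}$$
By lines 1 and 3, $a_{h,t}A_h^\ell$ equals $a_{h,t+\ell}$ plus a nonnegative vector of mass $m_t-m_{t+\ell}$. By line 2, no monomial occurs in both $a_{0,t+\ell}(x_0)$ and $a_{1,t+\ell}(x_1)$. So each coefficient on the left of (5) is covered by one of the two added vectors. Summing coefficients gives $p\kappa m_t\le2(m_t-m_{t+\ell})$. Hence
$$m_{t+\ell_*}\le(1-p\kappa/2)\,m_t .$$

Finally, let $\tau$ be the first flush time. The evolution and splitting rules give, in either mode,
$$\Pr(\tau=t,\,S_\tau=k)=[z^k]c_t,\qquad \Pr(\tau>t)=m_t .$$
After a flush the state is $x_h$ and the procedure restarts. The durations and contents of successive batches are thus i.i.d., with a law independent of $h$. They determine $(R_t)$, so $\mathsf P_0=\mathsf P_1$.

Summing over the possible starting times of the batch that contains step $t$ gives
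$$\Pr(D_t>j)\le\sum_{i\ge1}\Pr(\tau\ge i,\ \tau>j)=\mathbb E[\tau1_{\{\tau>j\}}].$$
This decays exponentially in $j$, uniformly in $t$. ∎

Theorems 1 and 2 together give the following equivalence.

**Corollary 1.** For two irreducible modes, the following are equivalent:

1. some admissible policy prevents transparency;
2. $\rho_0\equiv\rho_1$;
3. some policy with exponential tails enforces perfect opacity.

**Example 3.** For Example 1, Algorithm 1 gives $c_1=(1+z)/4$ and $c_2=(1+z)^2/8$. Their masses sum to $1$, so a random delay of at most one step enforces perfect opacity. □

## V. Perfect Opacity under a Hard Deadline

The delays produced by Algorithm 1 need not be bounded. We now ask whether some finite deadline suffices.

### A. One Sensor

Let $d=1$. Call a rational function *positive* if it is finite and positive on $(0,\infty)$. By Pólya's theorem [18], a positive polynomial multiplied by a high power of $1+z$ lies in $\mathbb R_+[z]$. Hence finitely many positive rational functions have a *common multiplier*: some $s\in\mathbb R_+[z]$ with $s(1)=1$ whose product with each of them lies in $\mathbb R_+[z]$.

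Put $\omega=4z/(1+z)^2$. It takes values in $(0,1]$ and equals $1$ only at $z=1$. The next lemma is a one-variable relative of the local–global theorem in [19]. We give a direct proof.

**Lemma 3.** Let $M$ be a matrix over $\mathbb R[z]$. Suppose that for every $z>0$ some real vector $y$ satisfies $M(z)y>0$ entrywise. Then there is a vector $y$ of rational functions such that every entry of $My$ is positive.

*Proof.* Order the field $\mathbb R(z)$ by sign near $0^+$. If $My>0$ had no solution in this field, Gordan's alternative would give a nonzero row $w\ge0$ with $wM=0$. Evaluation at a small $z$ would contradict the hypothesis. After clearing denominators, some polynomial vector $y_0$ therefore works near $0$. Likewise, some polynomial vector $y_\infty$ works near $\infty$.

By convexity and a partition of unity, there is a continuous solution $y_*$ on $(0,\infty)$ that equals $y_0$ near $0$ and $y_\infty$ near $\infty$. For some integer $k$ and constants $c,C>0$, all entries of $My_*$ are at least $c\omega^k$, and all entries of $M$ are at most $C\omega^{-k}$ in absolute value.

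Put $y_1=(y_0+z^Jy_\infty)/(1+z^J)$. For large $J$, the function $\omega^{-2k}(y_*-y_1)$ tends to zero at both ends. By the Weierstrass theorem, it can be uniformly approximated by a polynomial vector $y_2$ in $z/(1+z)$. A sufficiently close approximation makes $y=y_1+\omega^{2k}y_2$ a solution. ∎

**Theorem 3.** Let $d=1$. If $\rho_0\equiv\rho_1$, some finite-memory policy with bounded backlog enforces perfect opacity. If neither mode has a cycle of unobservable events, perfect opacity can be enforced with some deadline if and only if $\rho_0\equiv\rho_1$.

*Proof.* (Necessity): A policy with a deadline is admissible, so Theorem 1 applies.

(Sufficiency): Let $q$ be a common multiple of the periods of the two modes. Let $B_h$ be $A_h^q$ restricted to the cyclic class of $x_h$. It is primitive, and the restrictions of $u_h,v_h$ are eigenvectors for $\rho^q$. Let $\mu_h$ be the stationary distribution of $B_h(1)$. We construct one virtual Markov chain that both modes can follow.

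*Step 1: intertwining.* Expand each product $u_0(x)v_1(x')$ as in (2), and let its coefficients form a row of $M$. The vector $(\rho^j)_{j<m}$ satisfies the hypothesis of Lemma 3. Let $y$ be the resulting rational vector, and put $Tf=\sum_jf_jy_j$. Then $F=T(u_0v_1)$ has positive entries, and
$$B_0F=T(\rho^qu_0v_1)=FB_1 .$$
After applying a common multiplier, $F$ has entries in $\mathbb R_+[z]$. The vector $F(1)\mathbf 1$ is fixed by $B_0(1)$, hence constant, so we may scale $F(1)$ to be stochastic. In the same way we obtain $F'$ with $B_1F'=F'B_0$.

*Step 2: initial states.* Replace $F$ by $FB_1^n$ and $F'$ by $F'B_0^n$, and put $\alpha_h=\delta_{x_h}B_h^n$. For large $n$, all entries of $\alpha_h$ are positive. As $n\to\infty$,
$$F(1)\to\mathbf 1\mu_1,\qquad F'(1)\to\mathbf 1\mu_0,\qquad \alpha_h|_{z=1}\to\mu_h .$$
For $z>0$ and $\varepsilon\in[0,1]$, consider the square linear system in row vectors $a,b$ and a scalar $c$:
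$$a+\varepsilon bF'=\alpha_0,\qquad \varepsilon aF+b=c\,\alpha_1,\qquad b\mathbf 1=\tfrac12.\tag{6}$$
For $\varepsilon=0$ it has a unique solution, which is positive. For $z=1$ and the limiting data, its unique solution is
$$a=(1-\varepsilon/2)\mu_0,\qquad b=\mu_1/2,\qquad c=\tfrac12+\varepsilon(1-\varepsilon/2).$$
By compactness, we can fix $n$ and an open interval $I\ni1$ such that (6) has a unique solution, with positive entries, on $I\times[0,1]$.

By Cramer's rule, this property is expressed by finitely many polynomial inequalities $P_i(z,\varepsilon)>0$. They hold on $(0,\infty)\times\{0\}$. So for suitable $k$ and $c',C>0$,
$$P_i(z,0)\ge c'\omega^k,\qquad |P_i(z,\varepsilon)-P_i(z,0)|\le C\varepsilon\omega^{-k}.$$
Outside $I$, the function $\omega$ is bounded away from $1$. Thus, with $\varepsilon=\omega^J$ and $J$ large, the solution of (6) consists of positive rational functions. At $z=1$ it satisfies $a\mathbf 1=1/2$ and $c=1$.

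Put $f=((1+z)/2)^{2J}$, so that $\varepsilon=z^J/f$. Let $s$ be a common multiplier for $c$ and the entries of $a/f$ and $b/f$. Define
$$w=\frac sf\,(a,\,b),\quad Q=\begin{pmatrix}B_0&0\\0&B_1\end{pmatrix},\quad L_0=\begin{pmatrix}f\,\mathrm{Id}\\z^JF'\end{pmatrix},\quad L_1=\begin{pmatrix}z^JF\\f\,\mathrm{Id}\end{pmatrix},$$
together with $s_0=s$ and $s_1=sc$. All these have entries in $\mathbb R_+[z]$ and are stochastic at $z=1$. By Step 1 and (6),
$$s_h\alpha_h=wL_h,\qquad L_hB_h=QL_h.\tag{7}$$

*Step 3: the policy.* In mode $h$, the defender privately draws an integer $U$ with generating function $s_h$, and uses generating vectors for $U+S_t$. At step $nq$ the vector is $wL_h$. It is split into the terms $z^kL_h(i,\cdot)$ with weights $[z^k]w(i)$, which produces a signal $(k,i)$.

After each further $q$ steps, the second identity in (7) allows a split that moves the signal to $(k+l,i')$ with weight $[z^l]Q(i,i')$. Every row of $L_h$ has mass $1$. The signals therefore form a Markov chain whose law, given by $w$ and $Q$, is independent of $h$.

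Let $N$ bound the degrees of $s_0,s_1,L_0,L_1$. At each signal, $0\le U\le N$ and $0\le U+S_t-k\le N$. The defender then sets $R_t=\max\{k-N,0\}$, and it releases nothing at other steps. This sequence is nondecreasing, satisfies $R_t\le S_t$, and depends only on the signals. So the system is perfectly opaque.

The backlog never exceeds $N'=2N+nq$. The defender needs only $i$, $U$, $U+S_t-k$, $\min\{k,N\}$ and bounded step counters, so its memory is finite. Without unobservable cycles, any $\max_h|X_h|$ consecutive steps contain an observable event. The policy then has deadline $N'\max_h|X_h|$. ∎

### B. Two Sensors

**Theorem 4.** Consider pairs of irreducible modes with rational probabilities, two sensors, no unobservable cycle, and $\rho_0\equiv\rho_1$. It is undecidable whether perfect opacity can be enforced with some deadline. Moreover, no algorithm separates the following two cases:

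1. some policy with deadline $9$ enforces perfect opacity;
2. for every $K$, every policy with deadline $K$ leaves the system transparent.

*Proof.* Let $\mathcal A$ be a probabilistic finite acceptor over an alphabet $\Sigma$, with rational probabilities. Let $\varepsilon(w)$ be the probability that it rejects $w$, and put $\varepsilon_*=\inf_w\varepsilon(w)$. It is undecidable whether $\varepsilon_*=0$, even under the promise that either $\varepsilon_*=0$ or $\varepsilon_*\ge1/2$ [20], [21].

*Construction.* Both modes work in rounds and keep a hidden phase in $\{1,2\}$, initially $1$. A round first draws a word by repeatedly choosing uniformly among the letters of $\Sigma$ and "stop". Its letters are emitted and fed to a fresh hidden copy of $\mathcal A$.

The round ends with one of three equally likely moves. A move consists of a marker $\mathsf c$ or $\mathsf r$, a bit, and the next phase:

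| | Phase 1 | Phase 2 |
|---|---|---|
| Mode 0 | $(\mathsf c,0,1),\ (\mathsf c,0,2),\ (\mathsf r,0,1)$ | $(\mathsf c,1,2),\ (\mathsf r,1,1),$ test |
| Mode 1 | $(\mathsf c,1,1),\ (\mathsf c,0,2),\ (\mathsf r,0,1)$ | $(\mathsf c,0,2),\ (\mathsf r,0,1),$ test |

The test is $(\mathsf c,0,1)$ if the copy of $\mathcal A$ rejected, and $(\mathsf r,0,1)$ otherwise.

To encode this with two sensors, divide time into frames of three steps. The first step of every frame carries $e_1$. Give the $s=|\Sigma|+2$ letters and markers distinct sizes in $\{s,\dots,2s-1\}$. Each such symbol is sent as a *gap* followed by a *burst*.

- A gap consists of $j\ge1$ frames with probability $2^{-j}$, independently of everything else.
- A burst has as many frames as the size of the symbol, and each carries $e_2$ in its second step.
- The last step of a marker with bit $1$ carries an extra $e_1$.

All other steps are unobservable. The initial state is the state reached after an $\mathsf r$. Restricted to reachable states, both modes are finite and irreducible, and they have no unobservable cycle.

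*Matching identities.* Given a word with rejection probability $\varepsilon$, let $z$ count the bit. Up to the factor $1/3$, the phase matrices of modes 0 and 1 are
$$\mathsf c:\ \begin{pmatrix}1&1\\\varepsilon&z\end{pmatrix},\ \begin{pmatrix}z&1\\\varepsilon&1\end{pmatrix};\qquad \mathsf r:\ \begin{pmatrix}1&0\\z+1-\varepsilon&0\end{pmatrix},\ \begin{pmatrix}1&0\\2-\varepsilon&0\end{pmatrix}.$$
Put $\varphi_j=1+z+\dots+z^{j-1}$, with $\varphi_0=0$. Consider the pairs of row vectors
$$g_j=\big((1,\varphi_j),\,(z^j,\varphi_j)\big),$$
one vector for each mode. Both have mass $j+1$. Direct multiplication gives
$$g_j\xrightarrow{\ \mathsf c\ }g_{j+1}+\varepsilon\varphi_jg_0,\qquad g_j\xrightarrow{\ \mathsf r\ }\big(\varphi_{j+1}+(1-\varepsilon)\varphi_j\big)g_0.\tag{8}$$
Starting from $g_0$, the pair is again a multiple of $g_0$ at the first $\mathsf r$. So the duration and the counts up to that marker have the same joint law in both modes. Flushing at every $\mathsf r$ thus enforces perfect opacity with exponential tails. Theorem 1 gives $\rho_0\equiv\rho_1$.

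*If $\varepsilon_*>0$, a deadline suffices.* Choose an integer $m$ with $(m-1)\varepsilon_*\ge1$. Average the identity $g_{m+1}+z^kg_0=g_k+z^kg_{m+1-k}$ over $1\le k\le m-1$. This yields
$$g_{m+1}+\varepsilon\varphi_mg_0=\frac1{m-1}\sum_{k=1}^{m-1}\big(g_k+z^kg_{m+1-k}\big)+\Big(\varepsilon\varphi_m-\frac{\varphi_m-1}{m-1}\Big)g_0 .$$
The last coefficient lies in $\mathbb R_+[z]$. Together with (8), this shows that every round maps each of $g_0,\dots,g_m$ to an $\mathbb R_+[z]$-combination of these same pairs.

At the end of each round, the defender splits according to this combination. Every history of symbols, gaps and signals then has a pair of generating vectors of the form $\beta z^kg_j$, with $\beta\ge0$, $j\le m$, and $k$ nondecreasing along the history. The history has probability $\beta(j+1)$ in both modes.

The defender releases $e_2$ immediately. It keeps the number of released $e_1$ equal to $k$ plus the number of frames begun. The output is a function of the history, so the system is perfectly opaque. The backlog lies between $0$ and $m$, and $e_1$ occurs in every frame. The deadline is therefore $3m$, which can be taken to be $9$ when $\varepsilon_*\ge1/2$.

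*If some deadline $K$ prevents transparency, then $\varepsilon_*>0$.* In this case the two modes can be coupled so that their outputs agree with positive probability. By the ergodic theorem, there are then infinite runs $\zeta_0,\zeta_1$ of the two modes with two properties:

- every finite pattern has its almost-sure limiting frequency;
- corresponding occurrences of each observable event are at most $K$ steps apart.

Fix $w\in\Sigma^*$, and let $q>0$ be the probability of drawing it. Put $n=2K+1$. Let $\nu_h>0$ be the frequency per step of $\mathsf r$ in mode $h$.

In $\zeta_0$, consider the occurrences of $\mathsf r(w\mathsf c)^{2n+1}$ whose markers $\mathsf c$ carry the bits $0^{n+1}1^n$. Require also that the gaps between and around its symbols are all at least $2K+2$ frames long and sum to $L$. Let $P_L$ be the probability of this gap condition. These occurrences have frequency at least $\nu_0(q/3)^{2n+1}P_L$.

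Each burst of such an occurrence corresponds in $\zeta_1$ to a union of complete bursts, since the surrounding gaps are long. Its size is below $2s$, so that union is a single burst, encoding the same symbol. The sum of the gaps in $\zeta_1$ is within $2K$ of $L$. Denote the probability of this weaker condition by $P_L'$.

The midpoint of each long gap of $\zeta_0$ lies in the corresponding gap of $\zeta_1$. At any step, the numbers of $e_1$ in the two runs differ by at most $K$. Hence the bit totals over any range of these symbols differ by at most $2K$. In $\zeta_1$, one of the first $n+1$ markers $\mathsf c$ must therefore carry $0$, and one of the last $n$ must carry $1$. By the table, mode 1 can do this only if a copy of $\mathcal A$ rejects in one of these rounds.

Distinct occurrences in $\zeta_0$ give distinct occurrences in $\zeta_1$, at distance at most $K$. Comparing frequencies gives
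$$\nu_0(q/3)^{2n+1}P_L\le\nu_1q^{2n+1}(2n+1)\,\varepsilon(w)\,P_L' .$$
A gap sequence with sum $L'$ has probability $2^{-L'}$. If there are $N+1$ gaps and $|L'-L|\le2K$, the number of such sequences is $(1+o(1))L^N/N!$ as $L\to\infty$, with or without the lower bound on each gap. Thus $P_L'/P_L\to\sum_{|j|\le2K}2^j<2^{2K+1}$. We obtain
$$\varepsilon(w)\ge\frac{\nu_0}{\nu_1(2n+1)\,3^{2n+1}\,2^{2K+1}} .$$
This bound is independent of $w$, so $\varepsilon_*>0$.

Hence $\varepsilon_*\ge1/2$ gives case 1, and $\varepsilon_*=0$ gives case 2. ∎

**Remark 1** (Finite horizons). Whenever $\rho_0\equiv\rho_1$, a deadline $K$ still gives protection for a time exponential in $K$. Run Algorithm 1, and switch permanently to immediate release once some report has waited $K$ steps. By Theorem 2 and a union bound, the two laws of the first $n$ observations are within total variation distance $Cne^{-cK}$.

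## VI. Conclusion

For two irreducible stochastic modes and a fully informed defender, equality of the Perron roots decides whether admissible delays can hide the mode. When it fails, the eavesdropper eventually learns the mode. When it holds, a policy with exponential delay tails leaks nothing. In the absence of unobservable cycles, the same criterion settles the existence of a hard deadline for one sensor, while that question is undecidable for two.

We have not optimized the delay constants. The results also leave open systems with transient states and synthesis for a defender who sees only the observable events.
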